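# SOLO: Asymptotically Power-Optimal FDR Control for Independent Blocks Tested Separately, and Sharp Thresholds for Dependent Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genes, trials and online experiments are often analysed block by block, and their discoveries are then read as one list. We ask how much power is possible when each of $B$ blocks uses only its own $n$ $p$-values and the combined list must have false discovery rate (FDR) at most $\alpha$. Alternatives are arbitrary. Within a block, each null $p$-value is independent of the other $p$-values.

(i) For independent blocks with a fixed, non-increasing, supercritical two-groups density $f\in L^p$, $p>1$, the optimal power as $n,B\to\infty$ is
$$\Pi^*(f)\,\Phi\!\left(\frac{nD(f)-\log B}{\sigma(f)\sqrt n}\right)+o(1).$$
Here $\Pi^*(f)$ is the limiting power of pooled adaptive Benjamini–Hochberg testing, and $D(f)$ is the divergence of $f$ from a clipped copy of itself. A randomized procedure, SOLO, attains this value without knowing $f$ and controls the FDR in finite samples.

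(ii) For independent blocks with a fixed number $k$ of Gaussian signals of size $\theta$ and $\log n=O(\log B)$, we also find the optimal limiting power. Its threshold is $\theta^2/2=\log n+(\log B)/k$.

(iii) If validity is required for every joint law of the blocks, including their truth labels and random seeds, the sharp thresholds for non-vanishing power become $nD^\dagger(f)=\log B$, with an explicit $D^\dagger<D$, and $\theta^2/2=\log n+(\log B)/\lceil\alpha k\rceil$, for non-integer $\alpha k$.

*Keywords:* false discovery rate; block-separable procedures; optimal power; phase transition; alpha-investing.

## 1 Introduction

Many testing problems arrive divided into blocks, such as the variants near a gene or the arms of an experiment. Dubey and Huo (2026) study *block-separable* procedures, which decide each block from its own data. They optimize power under strong family-wise error rate (FWER) control by dividing $\alpha$ among the blocks. Their aim is to combine power optimality, separability, and validity under unknown heterogeneous alternatives.

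Under FWER this aim is severely limited. A typical block receives level $\alpha/B$, and their error bound for an estimated alternative grows linearly in $B$. They list an FDR analog and the role of block size as open directions, and suggest a step-up rule across blocks, which would give up separability. We ask what is possible if separability is kept. This is also a frequentist form of Efron's (2008) question of when testing problems must be combined.

Existing approaches are of four kinds.

1. *Unadjusted separate analyses* run the Benjamini–Hochberg (1995) procedure (BH) in each block. Efron (2008) gives a Bayesian justification, and Pournaderi and Xiang (2022) give asymptotic guarantees for fixed $B$. Under the global null, however, the combined FDR is $1-(1-\alpha)^B$.
2. *Level splitting* runs BH at level $\alpha/B$, as QuTE (Ramdas et al., 2017) does on a graph without edges. It is valid, but its power against a fixed alternative vanishes as $B$ grows.
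3. *Exceedance bounds* (Lehmann and Romano, 2005; Katsevich and Ramdas, 2020) can be applied in each block with failure probability of order $1/B$ and combined by a union bound. We show that this is strictly suboptimal for independent blocks.
4. *Hierarchical and distributed methods* (Benjamini and Bogomolov, 2014; Pournaderi, 2026) exchange information between blocks. So do the jointly optimized rules of Rosset et al. (2022).

**Contributions.**

- **Finite-sample validity.** We give a local inequality that implies FDR control for a union of independent blocks. Both versions of SOLO (soft-gated local testing) satisfy it for all alternatives (Theorem 3.2).
- **Exact optimal power.** In the dense and sparse models of Section 2.2, the corresponding version of SOLO asymptotically attains the largest power of any separable procedure valid for independent blocks. This includes the critical window, and competitors may be tuned to the true model (Theorems 3.3 and 3.4).
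- **The value of independence.** We find the sharp thresholds when the joint law of the blocks is arbitrary (Theorems 3.5 and 3.6). For separable FWER rules, independence buys only the small Šidák correction. For FDR it can reduce the required block size by a factor approaching $1/\alpha$.

The thresholds for non-vanishing power are as follows.

| Validity required for | Dense model | Sparse model |
|---|---|---|
| independent blocks | $n=\log B/D(f)$ | $\theta^2/2=\log n+(\log B)/k$ |
| arbitrary joint laws | $n=\log B/D^\dagger(f)$ | $\theta^2/2=\log n+(\log B)/\lceil\alpha k\rceil$, $\alpha k\notin\mathbb Z$ |

Several ingredients are borrowed.

- The obstruction behind $D(f)$ is Chi's (2007) criticality, and the Gaussian window follows the pattern of Strassen (1962).
- SOLO uses Storey's (2002) estimate of the number of nulls and the exponential mechanism of McSherry and Talwar (2007). Randomized stability as a protection against selection appears in Zrnic and Jordan (2023).
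- Its lottery is a form of alpha-investing (Foster and Stine, 2008; Ramdas et al., 2018), with stakes chosen as in Kelly (1956) and mixed as in Cover (1991).
- Lemma 2.1 is an instance of the duality between betting and information projection (Larsson et al., 2025). Clipped likelihood ratios go back to Huber (1965); see also Saha and Ramdas (2026).

## 2 Preliminaries and Problem Formulation

### 2.1 Model and decision rules

A block consists of $n$ truth labels, $p$-values $u\in(0,1]^n$, and a random seed. Its law is **admissible** if:

- the seed is uniform and independent of the block's labels and $p$-values;
- given the block's labels, the null $p$-values are independent of each other and of the non-null ones, and satisfy $\mathbb P(u_i\le t)\le t$.

The non-null $p$-values are unrestricted.

A **separable procedure** chooses the rejections in block $b$ from that block's $p$-values and seed. Different blocks may use different rules. Let $R_b$ and $V_b$ count the rejections and false rejections in block $b$, and put
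$$\mathrm{FDP}_b=\frac{V_b}{R_b\vee1},\qquad \mathrm{FDR}=\mathbb E\frac{\sum_bV_b}{(\sum_bR_b)\vee1}.$$

The class $\mathcal P_{\rm dep}$ contains all joint laws of $B$ blocks with admissible marginals. Labels and seeds may be coupled across blocks along with the $p$-values. The class $\mathcal P_{\rm ind}$ contains those laws under which the blocks are independent. A procedure is **valid** on a class if $\mathrm{FDR}\le\alpha$ throughout it. The level $\alpha\in(0,1)$ is fixed.

### 2.2 Target problem

The power $\Pi_b$ of block $b$ is its expected number of true rejections divided by its expected number of non-nulls. We maximize $\Pi=B^{-1}\sum_b\Pi_b$ over valid separable procedures. Power is evaluated in two models. Neither is assumed for validity.

**Dense model.** The labelled $p$-values of a block are i.i.d. Each is a uniform null with probability $\pi\in(0,1)$, and otherwise has a non-increasing density $g\in L^p$ for some $p>1$. Write $f=\pi+(1-\pi)g$, and let $F,G$ be the distribution functions of $f,g$. Monotone densities are taken left-continuous.

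We assume that $f$ is **supercritical**, meaning $\alpha f(0+)>f(1)$. Gaussian shift alternatives satisfy all these conditions. Put
$$t^*=\max\{t\le1:f(1)t\le\alpha F(t)\},\qquad \Pi^*(f)=G(t^*).$$
This is the limiting power of BH at level $\alpha/f(1)$ on a pooled sample from $f$ (Genovese and Wasserman, 2002).

**Sparse model.** Here $u_i=1-\Phi(X_i)$, with independent unit-variance Gaussian noise. A uniformly random set of $k$ coordinates has mean $\theta>0$, and the rest have mean zero. The number $k$ is fixed, $n\ge k$, $B\to\infty$ and $\log n=O(\log B)$. The case $n=k=3$ is the block size and complete alternative considered by Dubey and Huo.

### 2.3 Bets and clipped densities

Fix $q\in(0,1)$. A density $h$ is **$q$-flat** if $q\sup h\le\inf h$. A **$q$-bet** is a non-increasing function $\varphi:(0,1]\to[0,\infty)$ with
$$\int(\varphi-1)_+\le q\int(1-\varphi)_+ .$$
Write $\operatorname{clip}(x;m,M)=\min\{M,\max\{x,m\}\}$.

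**Lemma 2.1.** *Let $h$ be a non-increasing density. For some $m\in[q,1]$, the function $h^\circ=\operatorname{clip}(h;m,m/q)$ is a density, and it does not depend on the choice of $m$. The ratio $\varphi_h=h/h^\circ$ is a $q$-bet with $\varphi_h\le1\vee h$, and*
$$D_q(h):=\mathrm{KL}(h\|h^\circ)=\max_{q\text{-bets }\varphi}\int h\log\varphi=\min_{q\text{-flat }h'}\mathrm{KL}(h\|h').$$

Appendix S1 has the proof. For the model density $f$ we take $q=\alpha$ and set
$$D(f)=D_\alpha(f),\qquad\sigma^2(f)=\operatorname{Var}_f\log\varphi_f .$$
Both are finite because $f\ge\pi$ and $f\in L^p$. Both are positive because supercriticality makes $\log\varphi_f$ take both signs.

## 3 Main Result

### 3.1 A local condition for global FDR control

For $r\ge0$ let $\omega_r(R)=(1+r)/((R\vee1)+r)$. Call a block rule **$(q,a)$-composable**, where $a\ge0$, if
$$\mathbb E[(V-qR)\,\omega_r(R)]\le a$$
for every admissible law and every $r\ge0$. Here $V$ and $R$ are the block's own counts.

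**Proposition 3.1.** *If the rule of block $b$ is $(q,a_b)$-composable for each $b$, then $\mathrm{FDR}\le q+\sum_ba_b$ on $\mathcal P_{\rm ind}$.*

Only the slack $\alpha-q$ has to be divided among the blocks. Every block keeps the full rate $q$.

### 3.2 The procedure and its finite-sample validity

A block should report only when it has enough evidence against every flat density. A hard gate on that evidence would select blocks whose nulls happen to be small. SOLO therefore opens its gate gradually. The small remaining excess error is offset by a rarely used lottery, whose error rate falls below $q$ when the evidence is high.

**Algorithm 1 (dense SOLO, one block, $n\ge3$).** Set
$$q=\alpha(1-1/n),\quad a=\alpha/B,\quad s=1/\log n,\quad N=\lceil n^{\log n}\rceil,\quad \Delta=2+\log(nN),$$
$$J=\lceil2\Delta n^{1/3}\rceil,\quad A=\Delta(J+5)+\log\tfrac1q,\quad \Lambda_0=\log\tfrac1a+\Delta+n^{1/3},\quad c=\tfrac q{nN}.$$

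1. Round up to $\tilde u_i=\lceil Nu_i\rceil/N$. Let $\hat f$ be the Grenander estimator, the left derivative of the least concave majorant of the empirical distribution function of $\tilde u$. Put $\Lambda=nD_q(\hat f)$.

2. *Main branch, used with probability $1-1/n$.* Let $Z=\#\{i:u_i>1-s\}/s$. For $t\in\{1/n,\dots,1\}$ put
$$C_t=\#\{i:u_i\le t\},\qquad M_t=qe^{-2s}C_t-tZ,$$
$$S_t=\min\Big\{\frac{s(\Lambda-\Lambda_0)}\Delta-A,\ \frac{s^2M_t}2-A,\ At\Big\},\qquad p_t=\frac{e^{S_t}}{1+\sum_{t'}e^{S_{t'}}}.$$
Choose $t$ with probability $\psi_t=p_t\mathbf 1\{\Lambda\ge\Lambda_0\}$ and reject $\{i:u_i\le t\}$. With the remaining probability reject nothing.

3. *Lottery, used with probability $1/n$.* Draw $J$ independent uniform points of $\{1/N,\dots,1\}\times\{0,1/n,\dots,1\}$. Let $h$ be the left derivative of the least concave majorant of these points, $(0,0)$ and $(1,1)$. Take $\varphi=\varphi_h$ at level $q$ and $W_0=a$. For $i=1,\dots,n$, if $W_{i-1}<c$, set
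$$d_i=W_{i-1}(\varphi(\tilde u_i)-1)_+/q,\qquad W_i=W_{i-1}\varphi(\tilde u_i).$$
Otherwise set $d_i=0$ and $W_i=W_{i-1}$. Reject at most one hypothesis, choosing $i$ with probability $d_i$.

Since $\varphi\le N$, each $d_i\le1/n$, so the last step is well defined.

**Algorithm 2 (sparse SOLO, one block).** Put $\gamma=\alpha/(4n)$ and
$$\chi(x)=1+\frac{\gamma\,\mathbf 1\{x\le\gamma\}}{x\log^2(e/x)}.$$
With probability $\psi=\min\{1,B^{-1}\prod_i\chi(u_i)\}$ reject $\{i:u_i\le\gamma\}$. Otherwise reject nothing.

**Theorem 3.2 (Validity).** *Algorithm 1 is $(\alpha(1-1/n),\alpha/(nB))$-composable, and Algorithm 2 is $(\alpha/2,\alpha/(2B))$-composable. Either one, used in all blocks, is valid on $\mathcal P_{\rm ind}$ for every $B$.*

Appendix S2 proves this theorem and Proposition 3.1.

### 3.3 Optimal power for independent blocks

**Theorem 3.3 (Dense blocks).** *Let each block follow a dense model $(\pi_b,g_b)$ from a fixed finite list. Let $n,B\to\infty$ at any relative rate, and put*
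$$\Psi_b=\Pi^*(f_b)\,\Phi\!\left(\frac{nD(f_b)-\log B}{\sigma(f_b)\sqrt n}\right).$$

*(i) Algorithm 1 satisfies $\max_b(\Psi_b-\Pi_b)_+\to0$.*

*(ii) Every sequence of separable procedures valid on $\mathcal P_{\rm ind}$ satisfies $B^{-1}\sum_b(\Pi_b-\Psi_b)_+\to0$.*

*Hence the optimal power is $B^{-1}\sum_b\Psi_b+o(1)$, and Algorithm 1 attains it.*

Appendix S3 has the proof. For identically distributed blocks the transition is all or nothing. If $n\ge(1+\varepsilon)\log B/D(f)$, SOLO has the full limiting power of pooled adaptive BH. If $n\le(1-\varepsilon)\log B/D(f)$, every valid separable procedure has vanishing power. For heterogeneous blocks, no unequal allocation of error improves on SOLO in the limit.

**Theorem 3.4 (Sparse blocks).** *In the sparse model, for any sequence $\theta$, the largest power of a separable procedure valid on $\mathcal P_{\rm ind}$ is*
$$\Phi\big(\sqrt k\,\theta-\sqrt{2k\log n+2\log B}\big)+o(1).$$
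*Algorithm 2 attains it without knowing $k$ or $\theta$.*

Appendix S4 has the proof. The $k$ signals share the cost $\log B$ of searching across blocks. For $n=k=3$ the threshold is $\theta^2=\frac23\log B$.

For comparison, apply the Neyman–Pearson ceiling of Dubey and Huo (2026) to each block. By concavity it bounds the power of their separable FWER class by $G(\alpha/B)$, whose threshold is $\theta^2=2\log B$. The weaker FDR criterion thus needs one third of the squared signal, even without communication.

### 3.4 Sharp thresholds under arbitrary cross-block dependence

Since the combined false discovery proportion is at most $\max_b\mathrm{FDP}_b$, level splitting and union bounds on exceedance are valid on $\mathcal P_{\rm dep}$. The impossibility results below therefore apply to all such methods.

For $\Gamma>1$ let $\kappa(\Gamma)=(\Gamma^{1/\alpha}-1)/(\Gamma-1)$. This function increases strictly from $\kappa(1):=1/\alpha$. Define
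$$D^\dagger(f)=\sup\Big\{\int f\log\varphi:\ \Gamma>1,\ \varphi\text{ is a }1/\kappa(\Gamma)\text{-bet},\ \varphi\le\Gamma\Big\}.$$

**Theorem 3.5 (Dense dependent blocks).** *Let all blocks follow one dense model, with $n\to\infty$ and $(\log B)/n\to\beta\in(0,\infty)$. Then $0<D^\dagger(f)<D(f)$, and:*

*(i) If $\beta<D^\dagger(f)$, some sequence of separable procedures, depending on $f$, is valid on $\mathcal P_{\rm dep}$ and has $\liminf\Pi>0$.*

*(ii) If $\beta>D^\dagger(f)$, every sequence of separable procedures valid on $\mathcal P_{\rm dep}$ has $\Pi\to0$.*

**Theorem 3.6 (Sparse dependent blocks).** *In the sparse model suppose that $\alpha k$ is not an integer, and put $\vartheta=\log n+(\log B)/\lceil\alpha k\rceil$.*

*(i) If $\liminf\theta^2/(2\vartheta)>1$, some sequence of deterministic separable procedures is valid on $\mathcal P_{\rm dep}$ and has $\Pi\to1$.*

*(ii) If $\limsup\theta^2/(2\vartheta)<1$, every sequence of separable procedures valid on $\mathcal P_{\rm dep}$ has $\Pi\to0$. This holds even if validity is required only for non-random labels.*

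Appendix S5 has both proofs. When $D^\dagger(f)<\beta<D(f)$, SOLO has power tending to $\Pi^*(f)$, while every union-bound method has power tending to zero.

**Example.** Let $g$ be uniform on $(0,y]$ and let $y\to0$. The $\alpha$-bet equal to $1+\alpha(1-y)/(2y)$ on $(0,y]$ and $1/2$ elsewhere gives
$$D(f)\ge(1-\pi)\log(1/y)-O(1).$$
A bet allowed in $D^\dagger$ has integral at most one. Because $\kappa(\Gamma)\ge\Gamma^{1/\alpha-1}$, its average on $(0,y]$ is at most $\min\{\Gamma,1+1/(\kappa(\Gamma)y)\}\le1+y^{-\alpha}$. Jensen's inequality gives $D^\dagger(f)\le(1-\pi)\log(1+y^{-\alpha})$. Hence $\liminf D/D^\dagger\ge1/\alpha$, a factor of twenty at $\alpha=0.05$.

## 4 Discussion and Outlook

Under FDR control with independent blocks, separability, exact validity for unknown heterogeneous alternatives, and asymptotically optimal power can be achieved together. In the dense model the only limiting cost of having many blocks is a minimum block size, $\log B/D(f)$.

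**Limitations.**

- SOLO is randomized and assumes independence of the nulls within a block.
- The constants in Algorithm 1 serve the proof. Its lower-order terms are large, and we make no claim about its power at practical sample sizes.
- The dependent converses allow seeds to be coupled across blocks. They cover all deterministic rules, but not rules given coins guaranteed to be independent of the other blocks.
- Theorem 3.5(ii) also uses coupled truth labels.
- Theorem 3.5 locates the onset of positive power. It does not give the optimal power beyond that point.

**Extensions.** Natural next questions are the dense dependent threshold with non-random labels, the effect of a known within-block correlation, and the best constant for monotone deterministic rules.

# Supplementary Material

Throughout, $\mathbb P_h$ refers to a block whose $p$-values are i.i.d. with density $h$.

## S1 Bets and the evidence statistic

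### S1.1 Proof of Lemma 2.1

The function $\operatorname{clip}(h;m,m/q)$ is continuous and pointwise non-decreasing in $m$. Its integral is at most one at $m=q$ and at least one at $m=1$. This gives existence of $m$ and uniqueness of $h^\circ$.

The map $x\mapsto x/\operatorname{clip}(x;m,m/q)$ is non-decreasing and at most $1\vee x$. Since $h$ and $h^\circ$ have equal mass,
$$\int(\varphi_h-1)_+=\frac qm\int(h-m/q)_+=\frac qm\int(m-h)_+=q\int(1-\varphi_h)_+ .$$
So $\varphi_h$ is a $q$-bet.

For any $q$-bet $\varphi$ and $q$-flat $h'$,
$$\int(\varphi-1)h'\le\sup h'\int(\varphi-1)_+-\inf h'\int(1-\varphi)_+\le0 .$$
By Jensen's inequality, $\int h\log\varphi\le\mathrm{KL}(h\|h')+\log\int\varphi h'\le\mathrm{KL}(h\|h')$. Equality holds for the pair $(\varphi_h,h^\circ)$. ∎

### S1.2 Properties of $\Lambda$

**Lemma S1.** *In Algorithm 1:*

*(a) $\Lambda(u)=\max_{q\text{-bets }\varphi}\sum_i\log\varphi(\tilde u_i)$.*

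*(b) Changing one $p$-value changes $\Lambda$ by at most $\Delta$.*

*(c) For every $u$, with probability at least $e^{-\Delta J}$ the lottery's bet satisfies $\sum_i\log\varphi(\tilde u_i)\ge\Lambda(u)-n^{1/3}$.*

*Proof.* (a) Let $\hat F$ be the least concave majorant. It dominates the empirical distribution function, so every non-increasing $\varphi$ satisfies
$$\sum_i\log\varphi(\tilde u_i)\le n\int\hat f\log\varphi .$$
The two distribution functions agree at the vertices of $\hat F$. Equality therefore holds for left-continuous step functions that jump only at vertices, including $\varphi_{\hat f}$. Now apply Lemma 2.1.

(b) The function $\varphi'=(1-1/n)\varphi_{\hat f}+1/n$ is a $q$-bet with values in $[1/n,N]$, and $\sum_i\log\varphi'(\tilde u_i)\ge\Lambda(u)-2$. Changing one coordinate lowers this sum by at most $\log(nN)$. Use (a) and symmetry.

(c) Put $\varepsilon=n^{-1/3}$. The positive values of $\hat f$ lie in $[1/n,N]$. The non-empty sets $\{(1+\varepsilon)^j\le n\hat f<(1+\varepsilon)^{j+1}\}$ form at most $J$ intervals with endpoints at vertices of $\hat F$. Let $h$ be the average of $\hat f$ on each interval, and zero where $\hat f=0$.

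The points of the graph of $\hat F$ at the right endpoints lie in the sampling grid. Hence the lottery produces this $h$ with probability at least $(N(n+1))^{-J}\ge e^{-\Delta J}$.

On the support of $\hat f$ we have $|\hat f/h-1|\le\varepsilon$, so $\mathrm{KL}(\hat f\|h)\le\int(\hat f/h-1)^2h\le\varepsilon^2$. By the equality case in (a) and Lemma 2.1,
$$\sum_i\log\varphi_h(\tilde u_i)=n\,\mathrm{KL}(\hat f\|h^\circ)-n\,\mathrm{KL}(\hat f\|h)\ge\Lambda-n\varepsilon^2 .\qquad∎$$

## S2 Proofs of validity

### S2.1 Proof of Proposition 3.1

Condition on $r=\sum_{b'\ne b}R_{b'}$, which is independent of block $b$. Then
$$\mathbb E\Big[\frac{V_b-qR_b}{(R_b+r)\vee1}\,\Big|\,r\Big]\le\frac{a_b}{1+r}\le a_b .$$
Take expectations and sum over $b$. ∎

### S2.2 Proof of Theorem 3.2

Condition on the labels and the non-null $p$-values. Fix $r$ and write $\omega=\omega_r$. This function is non-increasing, with $\omega(0)=\omega(1)=1$.

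*The lottery.* Let $\mathcal E=\{\Lambda\ge\Lambda_0-\Delta\}$ and $y_i=W_{i-1}(1-\varphi(\tilde u_i))_+\mathbf 1\{W_{i-1}<c\}$. Then $W_i-W_{i-1}=qd_i-y_i$.

Fix the bet and a null index $i$. The variable $\tilde u_i$ is independent of $W_{i-1}$ and stochastically at least uniform. Since $\varphi$ is a non-increasing $q$-bet, $\mathbb Ed_i\le\mathbb Ey_i$. Consequently
$$\mathbb EV\le\sum_{i=1}^n\mathbb Ey_i=q\,\mathbb ER+a-\mathbb EW_n .$$
Also $W_n\ge\min\{c,a\prod_i\varphi(\tilde u_i)\}$. On $\mathcal E$, Lemma S1(c) shows that $a\prod_i\varphi(\tilde u_i)\ge1$ with conditional probability at least $e^{-\Delta J}$. As $R\le1$ in this branch,
$$\mathbb E[(V-qR)\omega(R)]\le a-ce^{-\Delta J}\,\mathbb P(\mathcal E).\tag{1}$$

*The main branch.* Changing one coordinate changes $M_t$ by at most $2/s$. By Lemma S1(b) it therefore changes each $S_t$ by at most $s$. If $u'$ differs from $u$ in one coordinate, it follows that
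$$\psi_t(u')\le\bar\psi_t(u):=e^{2s}p_t(u)\mathbf 1_{\mathcal E}(u).$$

For a null $i$, obtain $u'$ by replacing $u_i$ with an independent copy. If $u_i'\le t$, then $C_t(u')\ge C_t(u)$. The variable $\mathbf 1\{u_i>1-s\}/s$ is independent of $u'$ and has mean at least one. Hence
$$\mathbb E\big[\mathbf 1\{u_i'\le t\}\psi_t(u')\omega(C_t(u'))\big]\le t\,\mathbb E\Big[\frac{\mathbf 1\{u_i>1-s\}}s\,\bar\psi_t(u)\,\omega(C_t(u))\Big].$$
Since $u'$ has the law of $u$, summing over the nulls and over $t$ gives
$$\mathbb E[V\omega(R)]\le\sum_t\mathbb E[tZ\bar\psi_t\,\omega(C_t)].$$

If $\Lambda\ge\Lambda_0$ and $M_t\ge0$, then $tZ\bar\psi_t\le qC_t\psi_t$. Otherwise $p_t\le e^{-A}$, and $tZ\bar\psi_t\le n^2e^{2-A}\mathbf 1_{\mathcal E}$. Therefore
$$\mathbb E[(V-qR)\omega(R)]\le n^3e^{2-A}\,\mathbb P(\mathcal E).\tag{2}$$

*Combining the branches.* Because $n^5Ne^2\le e^{5\Delta}$, we have $n^3e^{2-A}\le ce^{-\Delta J}/n$. Mixing (1) and (2) with weights $1/n$ and $1-1/n$ gives the bound $a/n=\alpha/(nB)$.

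*Algorithm 2.* Let $q=\alpha/2$, and let $\psi_{-i}$ be $\psi$ with the factor $\chi(u_i)$ omitted. Then $\psi_{-i}\le\psi\le\chi(u_i)\psi_{-i}$. The function $\chi(x)\mathbf 1\{x\le\gamma\}$ is non-increasing and has integral at most $2\gamma=q/n$. So each null is rejected with probability at most $(q/n)\mathbb E\psi$.

If no $u_i$ is at most $\gamma$, then $\psi=1/B$. It follows that
$$\mathbb EV\le q\,\mathbb E\psi\le q\,\mathbb P(R>0)+q/B.$$
Finally, $V\omega(R)\le V$ and $R\omega(R)\ge\mathbf 1\{R>0\}$, which gives composability.

For both algorithms, validity now follows from Proposition 3.1. ∎

## S3 Proof of Theorem 3.3

The list of models is finite, so all limits below are uniform in $b$. We drop the index from $f$ and $g$. Put $L_n=\sum_i\log\varphi_f(u_i)$. By the central limit theorem, for any sequence $x=\log B+o(\sqrt n)$,
$$\mathbb P_f(L_n>x)=\Phi\Big(\frac{nD(f)-\log B}{\sigma(f)\sqrt n}\Big)+o(1).\tag{3}$$

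### S3.1 Attainment

We first show that $\Lambda\ge L_n-O_{\mathbb P}(1)$. The function $(\varphi_f\wedge1)+(q/\alpha)(\varphi_f-1)_+$ is a $q$-bet and is at least $(1-1/n)\varphi_f$. Lemma S1(a) and monotonicity of $f^\circ$ give
$$\Lambda\ge\sum_i\log\varphi_f(\tilde u_i)-2\ge L_n-2+\log\prod_i\frac{f(\tilde u_i)}{f(u_i)}.$$
The product lies in $(0,1]$. Each factor has mean $N^{-1}\sum_{j=1}^Nf(j/N)\ge1-F(1/N)$. By Hölder's inequality, $nF(1/N)\le n\|f\|_pN^{1/p-1}\to0$. So the product tends to one in probability, which proves the claim.

Now fix $0<t_0<t_1<t^*$. The function $\alpha F(t)-f(1)t$ is concave, positive near zero and non-negative at $t^*$. It is therefore positive at $t_1$. Also $Z/n\to f(1)$ in probability. Hence, for $t=\lceil nt_1\rceil/n$, the ratio $M_t/n$ converges in probability to a positive constant.

Since $A$ is $n^{1/3}$ times a polylogarithmic factor, $s^2M_t/2\ge2A$ with probability tending to one. If in addition
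$$\Lambda\ge\Lambda_0+2A\Delta/s=\log B+o(\sqrt n),$$
then $S_t=At$. The main branch then selects a threshold above $t_0$, except with probability at most $(n+1)e^{-A(t_1-t_0)}\to0$.

The number of non-nulls below $t_0$, divided by $n(1-\pi)$, converges to $G(t_0)$ in $L^1$. Apply (3) and let $t_0\uparrow t^*$. This proves (i). ∎

### S3.2 Converse

**Lemma S2.** *Let $n\ge2$ and let $h_1,\dots,h_B$ be $\alpha$-flat. Every separable procedure valid on $\mathcal P_{\rm ind}$ satisfies*
$$\sum_b\mathbb P_{h_b}(R_b>0)\le4\log\frac n{1-\alpha}.$$

*Proof.* Take independent blocks. Give block $b$ the two-groups law with marginal density $h_b'=(1-1/n)h_b+1/n$ and null proportion $m_b=\inf h_b'\le1$. Flatness gives $\alpha h_b'\le m_b-(1-\alpha)/n$. Given all $p$-values and seeds, every hypothesis is therefore null with probability
$$m_b/h_b'(u_i)\ge\alpha/\big(1-(1-\alpha)/n\big).$$
Validity forces the probability of no rejection to be at least $(1-\alpha)/n$. By independence, $\sum_b\mathbb P_{h_b'}(R_b>0)\le\log(n/(1-\alpha))$. Finally, $\mathbb P_{h_b'}\ge(1-1/n)^n\mathbb P_{h_b}\ge\mathbb P_{h_b}/4$. ∎

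*Step 1: the probability of reporting.* With $x=\log B-n^{1/4}$,
$$\mathbb P_f(R_b>0)\le\mathbb P_f(L_n>x)+e^x\,\mathbb P_{f^\circ}(R_b>0).\tag{4}$$
By Lemma S2, the average over $b$ of the last term tends to zero.

*Step 2: few blocks can exceed the rate $\alpha$.* Let $\mathcal R_b$ be the rejection set, and put
$$z_b=\frac1n\,\mathbb E_f\sum_{i\in\mathcal R_b}\frac{f(1)-\alpha f(u_i)}{f(u_i)}.$$
This equals $\mathbb E(V_b-\alpha R_b)/n$ under the two-groups law with marginal $f$ and null proportion $f(1)$.

Fix $\varepsilon>0$ and let $S=\{b:z_b>\varepsilon\}$. Give the blocks in $S$ these laws, and make all other blocks entirely null. Null blocks can only raise the combined false discovery proportion. Each $V_b-\alpha R_b$ has variance at most $n^2/4$. By Chebyshev's inequality, the combined proportion is at least $\alpha+\varepsilon/2$ with probability at least $1-1/(\varepsilon^2|S|)$. Validity therefore bounds $|S|$ by a constant depending only on $\alpha$ and $\varepsilon$.

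*Step 3: the power of a report.* If $t^*=1$, put $\mu=0$. If $t^*<1$, then $\alpha F(t^*)=f(1)t^*$, and supercriticality and monotonicity imply $\alpha f(t^*)<f(1)$. In that case put $\mu=g(t^*)/(f(1)-\alpha f(t^*))\ge0$.

In both cases $\zeta=g-\mu(f(1)-\alpha f)$ is non-negative up to $t^*$ and non-positive afterwards, and $\int\zeta_+=G(t^*)$. For $b\notin S$, the law of large numbers in $L^1$ gives
$$\Pi_b=\mu z_b+\frac1n\mathbb E_f\sum_{i\in\mathcal R_b}\frac{\zeta(u_i)}{f(u_i)}\le\mu\varepsilon+\mathbb E_f\Big[\frac{\mathbf 1\{R_b>0\}}n\sum_{i=1}^n\frac{\zeta_+(u_i)}{f(u_i)}\Big]=\mu\varepsilon+G(t^*)\,\mathbb P_f(R_b>0)+o(1).$$
Combine this with (3) and (4), average over $b$, and let $\varepsilon\downarrow0$. This proves (ii). ∎

## S4 Proof of Theorem 3.4

Write $\ell_i=\exp(\theta X_i-\theta^2/2)$.

**Lemma S3.** *Among $n'$ independent standard Gaussian coordinates, shift a uniformly random $j$-set $T$ by $\theta$, where $j/n'\le k/n$. Under this law, the likelihood ratio $\mathrm{LR}$ against no shift satisfies*
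$$\log\mathrm{LR}\le\sum_{i\in T}\log(1+k\ell_i/n)+O_{\mathbb P}(1).$$

*Proof.* The ratio is the average of $\prod_{i\in T'}\ell_i$ over all $j$-sets $T'$. A uniform $T'$ contains a given set $I$ with probability at most $(k/n)^{|I|}$. Outside $T$, each $\ell_i$ has mean one. Hence $\mathbb E[\mathrm{LR}\mid T,X_T]\le\prod_{i\in T}(1+k\ell_i/n)$. Apply Markov's inequality. ∎

Put $L=k\log n+\log B$. Passing to subsequences, assume $\sqrt k\theta-\sqrt{2L}\to z\in[-\infty,\infty]$. On the signal set $T$ write $X_i=\theta+Y_i$, and let $Y=k^{-1/2}\sum_{i\in T}Y_i$, a standard normal variable.

Suppose first that $z$ is finite. Since $\log n=O(\log B)$, we have $\theta\asymp\sqrt{\log B}$ and $\theta-\sqrt{2\log n}\to\infty$.

*Attainment.* With probability tending to one, every signal has $u_i\le e^{-X_i^2/2}\le\gamma$. By monotonicity of $\chi$ and the Cauchy–Schwarz inequality,
$$\sum_i\log\chi(u_i)\ge\sum_{i\in T}\Big(\log\gamma+\frac{X_i^2}2-2\log\big(1+\tfrac{X_i^2}2\big)\Big)\ge\frac{(\sqrt k\theta+Y)^2}2-k\log n-O_{\mathbb P}(\log\theta).$$
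The right side equals $\log B+\sqrt{2L}\,(z+Y+o_{\mathbb P}(1))$. So $\psi=1$ and all signals are rejected with probability at least $\Phi(z)-o(1)$.

*Converse.* Under the global null $\mathbb P_0$, validity and independence give $\sum_b\mathbb P_0(R_b>0)\le-\log(1-\alpha)$. Therefore
$$\Pi\le\frac1B\sum_b\mathbb P(R_b>0)\le\mathbb P(\mathrm{LR}>B/\log B)+O(1/\log B).$$
For $i\in T$ we have $\ell_i/n\to\infty$ in probability. Lemma S3 gives
$$\log\mathrm{LR}\le k\theta^2/2+\sqrt k\theta Y-k\log n+O_{\mathbb P}(1)=\log B+\sqrt{2L}\,(z+Y+o_{\mathbb P}(1)).$$
Hence $\Pi\le\Phi(z)+o(1)$.

*Infinite limits.* If $z=\infty$, use that the power of Algorithm 2 is non-decreasing in $\theta$. If $z=-\infty$, compare with $\theta'\ge\theta$ corresponding to a finite limit $z'$. With probability tending to one, $Y_i\ge-\theta'/2$ for all $i\in T$, and then $\theta^2/2+\theta Y_i\le\theta'^2/2+\theta'Y_i$. The same argument gives $\limsup\Pi\le\Phi(z')$ for every $z'$. ∎

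## S5 Proofs for dependent blocks

### S5.1 A coupling lemma

For a given sequence of procedures, call a block law $P$ **silent** if $B^{-1}\sum_bP(R_b>0)\to0$. The next lemma transfers silence from one law to another. Its proof arranges for rare outcomes to occur in one block at a time.

**Lemma S4.** *Let a separable procedure be valid on $\mathcal P_{\rm dep}$. Fix $\alpha'>\alpha$ and $0<\delta<1-\alpha/\alpha'$. Let $P$ be admissible and let $Q_1,\dots,Q_B$ be arbitrary block laws. Suppose that events $\mathcal A_b\subset\{R_b>0\}$ satisfy $Q_b(\cdot\cap\mathcal A_b)\le KP(\cdot)$ for a number $K>0$. Then*
$$\sum_b\mathbb E_{Q_b}[(\mathrm{FDP}_b-\alpha')\mathbf 1_{\mathcal A_b}]\le K+\frac1\delta\sum_bP(R_b>0).$$
*If the labels have the same law under $P$ and every $Q_b$, validity for non-random labels suffices.*

*Proof.* Let $S$ contain the blocks whose term on the left is positive and for which $P(R_b>0)\le\delta$. By Markov's inequality, the other blocks contribute at most the last term.

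For $b\in S$ put $\nu_b=Q_b(\cdot\cap\mathcal A_b)/K\le P$. It suffices to show that the masses $|\nu_b|$ sum to less than one. Suppose not, and scale the $\nu_b$ down so that their masses sum to $1-\delta$.

Select $b\in S$ with probability $|\nu_b|$, and select nothing with probability $\delta$. If $b$ is selected, draw block $b$ from $\nu_b/|\nu_b|$ and every other $b'\in S$ from $P(\cdot\mid R_{b'}=0)$. If nothing is selected, draw each $b\in S$ from
$$\delta^{-1}\big[P-\nu_b-(1-\delta-|\nu_b|)\,P(\cdot\mid R_b=0)\big].$$
This is a probability measure, because $\nu_b\le P$ is carried by $\{R_b>0\}$ and $P(R_b=0)\ge1-\delta$.

Every block in $S$ now has marginal law $P$. Make the remaining blocks entirely null. Then
$$\mathrm{FDR}\ge\sum_{b\in S}\int\mathrm{FDP}_b\,d\nu_b\ge(1-\delta)\alpha'>\alpha,$$
a contradiction.

For the last assertion, the domination by $K$ persists after conditioning on the label vector $\eta$. For each $b$, consider the vectors with $P(R_b>0\mid\eta)\le\delta$. The other vectors have total probability at most $P(R_b>0)/\delta$. Among the former, if any, choose $\eta_b$ to maximize the conditional version of the $b$th term. Apply the construction to the laws conditioned on $\eta_b$, for those blocks whose maximum is positive. It shows that these maxima sum to at most $K$. ∎

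### S5.2 Proof of Theorem 3.5

**The inequalities $0<D^\dagger<D$.** Choose $\Gamma>1$ with $\kappa(\Gamma)f(1)<f(0+)$. For small $y$ and then small $x>0$, the function
$$\varphi=1+x\mathbf 1_{(0,y]}-x\kappa(\Gamma)\mathbf 1_{(1-y,1]}$$
is allowed in $D^\dagger$ and has $\int f\log\varphi>0$.

Next put $\Gamma_0=e^{D(f)/2}$ and $q_0=1/\kappa(\Gamma_0)<\alpha$. An allowed bet is either bounded by $\Gamma_0$ or is a $q_0$-bet. So $D^\dagger(f)\le\max\{D(f)/2,D_{q_0}(f)\}$. If $D_{q_0}(f)>0$, multiplying the excess over one of the optimal $q_0$-bet by $\alpha/q_0$ gives a strictly better $\alpha$-bet. Thus $D_{q_0}(f)<D(f)$ in all cases.

**Part (i).** Take an allowed pair $(\Gamma,\varphi)$ with $\int f\log\varphi>\beta$. For $q<\alpha$ put $\kappa_q=(\Gamma^{1/q}-1)/(\Gamma-1)$, and multiply the excess of $\varphi$ over one by $\kappa(\Gamma)/\kappa_q$. For $q$ close to $\alpha$, the new $\varphi$ satisfies
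$$\int f\log\varphi>\beta,\qquad\kappa_q\int(\varphi-1)_+\le\int(1-\varphi)_+ .$$
If $\prod_i\varphi(u_i)<B/(\alpha-q)$, reject nothing. Otherwise reject each $i$ independently with probability $w(u_i)$, where
$$w=\frac{\Gamma(\varphi-1)_+}{(\Gamma-1)(\varphi\vee1)}\in[0,1].$$

Let $R'$ and $V'$ be the counts these coins would give without the gate. Then $M=\Gamma^{V'/q-R'}\prod_i\varphi(u_i)$ is a product over hypotheses. Averaging over the coin, a non-null contributes $\varphi\wedge1\le1$. A null contributes $1-(1-\varphi)_++\kappa_q(\varphi-1)_+$, which is non-increasing with integral at most one. Hence $\mathbb EM\le1$ under every admissible law.

If $\mathrm{FDP}_b>q$, then $M\ge B/(\alpha-q)$. Markov's inequality and a union bound give $\mathrm{FDR}\le q+(\alpha-q)$ on $\mathcal P_{\rm dep}$. Under $f$ the gate opens with probability tending to one, so $\Pi\to\int wg$. This is positive because $w$ and $g$ are both positive near zero.

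**Part (ii).** Choose $\varepsilon>0$ with $D^\dagger(f)+4\varepsilon<\beta$. Write $h\preceq f$ if $h$ is a non-increasing density with $h(1)>0$ and $\int_0^th\le F(t)$ for all $t$. Call $h$ silent if $\mathbb P_h$ is. It suffices to show that $f$ is silent.

Let $f_1$ be either $f$ or a bounded density with $f_1\preceq f$. If $f_1$ is bounded, put $\tilde f=f_1$. Otherwise obtain $\tilde f$ by averaging $f$ over an initial interval so short that $\mathrm{KL}(f\|\tilde f)\le\varepsilon$. In both cases $\tilde f$ is bounded and $\tilde f\preceq f$.

*Claim.* There are finitely many densities $h'\preceq f$ with $\|h'-1\|_\infty\le e^{-\varepsilon}\|\tilde f-1\|_\infty$ such that $f_1$ is silent whenever all of them are.

The claim proves (ii). Densities uniformly close to one are $\alpha$-flat, and hence silent by Lemma S2. Induction on the number of factors $e^{-\varepsilon}$ shows that every bounded $f_1\preceq f$ is silent. One more application shows that $f$ is silent.

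*Step 1: a family of flatter densities.* For $\lambda\ge0$ put $\Gamma=e^{\alpha\lambda}$ and $\kappa=\kappa(\Gamma)$, so that $\kappa(\Gamma-1)=e^\lambda-1$. For $m\ge\tilde f(1)$ let
$$\varphi=\min\{\Gamma,\ \tilde f/\operatorname{clip}(\tilde f;m,\kappa m)\}.$$
The balance $\kappa\int(\varphi-1)_+-\int(1-\varphi)_+$ is continuous in $(\lambda,m)$ and strictly decreasing in $m$. It is non-negative at $m=\tilde f(1)$ and negative for large $m$. Take $m$ to be its unique zero, which is continuous in $\lambda$.

Then $\varphi$ is allowed in $D^\dagger$; at $\lambda=0$ it equals one. Since $\varphi$ is non-increasing and $f_1\preceq f$,
$$\int f_1\log\varphi\le\int f\log\varphi\le D^\dagger(f).\tag{5}$$

Define $h=\tilde f+m(1-\varphi)_+-\kappa m(\varphi-1)_+$, which integrates to one. Its values are:

| Range of $\tilde f$ | $(0,m]$ | $[m,\kappa m]$ | $[\kappa m,\Gamma\kappa m]$ | $[\Gamma\kappa m,\infty)$ |
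|---|---|---|---|---|
| $h$ | $m$ | $\tilde f$ | $\kappa m$ | $\tilde f-m(e^\lambda-1)$ |
| $\tilde f/\varphi$ | $m$ | $\tilde f$ | $\kappa m$ | $\tilde f/\Gamma$ |

Checking each column gives
$$h\ge\tilde f/\varphi,\qquad h+m(e^\lambda-1)\ge\Gamma\tilde f/\varphi.\tag{6}$$
The table also shows that $h$ is non-increasing and that $\inf\tilde f\le m\le h\le\sup\tilde f$. The difference $h-\tilde f$ is first non-positive and then non-negative, so $h\preceq f$.

Put $h'=e^{-\varepsilon}h+1-e^{-\varepsilon}$ and $m'=e^{-\varepsilon}m$. Then $h'\preceq f$, and $h'$ satisfies the norm bound in the claim. Let $P_\lambda$ be the two-groups law with marginal $h'$ and null proportion $m'$.

*Step 2: relabelling.* Define $Q_{b,\lambda}$ as follows. Draw the $p$-values i.i.d. from $f_1$, draw the seed, and run the rule of block $b$. Then assign labels independently. An unrejected $i$ is null with probability $m'/h'(u_i)$. A rejected $i$ is null with probability
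$$\rho_\lambda(u_i)=\frac{m'e^\lambda}{h'(u_i)+m'(e^\lambda-1)}.$$
By (6),
$$\frac{dQ_{b,\lambda}}{dP_\lambda}=e^{\lambda V_b}\prod_{i\notin\mathcal R_b}\frac{f_1(u_i)}{h'(u_i)}\prod_{i\in\mathcal R_b}\frac{f_1(u_i)}{h'(u_i)+m'(e^\lambda-1)}\le e^{\varepsilon n+\lambda(V_b-\alpha R_b)}\prod_{i=1}^n\frac{f_1\varphi}{\tilde f}(u_i).\tag{7}$$
By (5) and the law of large numbers, the last product is at most $e^{n(D^\dagger(f)+2\varepsilon)}$ with probability tending to one.

*Step 3: choosing $\lambda$.* Uniformly in $u$, the function $\rho_\lambda(u)$ is continuous in $\lambda$ and tends to one as $\lambda\to\infty$. Choose $\bar\lambda>0$ with $\rho_{\bar\lambda}\ge(1+\alpha)/2$, and put $\tau=\min\{(1-\alpha)/2,\varepsilon/(3\bar\lambda)\}$. Take a finite grid from $0$ to $\bar\lambda$ on which consecutive functions $\rho_\lambda$ differ by at most $\tau$.

For a grid point $\lambda$, let $\mathcal B_{b,\lambda}$ be the event that $R_b>0$ and $\lambda$ is the first grid point with
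$$\frac1{R_b}\sum_{i\in\mathcal R_b}\rho_\lambda(u_i)\ge\alpha+\tau .$$
These events depend only on the $p$-values and seed, and they partition $\{R_b>0\}$.

On $\mathcal B_{b,\lambda}$, the mean of $\mathrm{FDP}_b$ under $Q_{b,\lambda}$, given the $p$-values and seed, is at least $\alpha+\tau$. It is at most $\alpha+2\tau$ unless $\lambda=0$. By Chebyshev's inequality, $V_b$ exceeds its conditional mean by more than $\tau n$ with probability at most $1/(4\tau^2n)$. Outside that event, $\lambda(V_b-\alpha R_b)\le3\bar\lambda\tau n\le\varepsilon n$.

Removing from $\mathcal B_{b,\lambda}$ an event of probability $o(1)$, uniformly in $b$, therefore leaves an event $\mathcal A_b$ on which (7) is at most
$$K=e^{n(D^\dagger(f)+4\varepsilon)}=o(B).$$
Lemma S4 with $\alpha'=\alpha+\tau/2$ gives
$$\frac\tau{2B}\sum_b\mathbb P_{f_1}(\mathcal B_{b,\lambda})\le o(1)+\frac1{\delta B}\sum_b\mathbb P_{h'}(R_b>0).$$
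Summing over the finite grid proves the claim. ∎

### S5.3 Proof of Theorem 3.6

Put $k_\alpha=\lceil\alpha k\rceil$, so that $k_\alpha/k>\alpha$.

**Part (i).** We use a step-up rule built from bounds on the number of false rejections, in the spirit of Lehmann and Romano (2005). Choose $q\in(0,\alpha)$ with $\lfloor qk\rfloor+1=k_\alpha$, and put
$$j_r=\lfloor qr\rfloor+1,\qquad t_r=\frac1n\Big(\frac{\alpha-q}{Br(r+1)}\Big)^{1/j_r}.$$
Reject the $R$ smallest $p$-values, where $R$ is the largest $r$ with $u_{(r)}\le t_r$, or zero if there is none.

If $\mathrm{FDP}_b>q$, then for some $r$ at least $j_r$ nulls are at most $t_r$. This has probability at most $\sum_r(nt_r)^{j_r}\le(\alpha-q)/B$. A union bound gives validity on $\mathcal P_{\rm dep}$.

We have $\log(1/t_k)=\vartheta+O(1)$ and $nt_k\to0$. With probability tending to one, the $p$-values at most $t_k$ are exactly those of the $k$ signals. All signals are then rejected.

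**Part (ii).** Choose $\varepsilon\in(0,1)$ with $\theta^2/2\le(1-\varepsilon)\vartheta$ eventually. Let $P_j$ be the sparse model with $j$ signals. We show by induction that $P_0,\dots,P_k$ are silent. The law $P_0$ is silent by the global-null bound in Appendix S4.

For $1\le j\le k$ put $j'=\min\{j,k_\alpha\}$. Define $Q$ by drawing a block from $P_j$ and relabelling a uniformly random $j'$-subset of its signals as null. The labels have the same law under $Q$ and $P_{j-j'}$.

Given the labels, apply Lemma S3 to the $n-j+j'$ coordinates labelled null. This is allowed because $j'/(n-j+j')\le j/n$. Since $\theta=O(\sqrt{\log B})$, under $Q$ we obtain
$$\log\frac{dQ}{dP_{j-j'}}\le k_\alpha(\theta^2/2-\log n)_++O_{\mathbb P}(1+\theta)\le(1-\varepsilon)\log B+o_{\mathbb P}(\log B).$$

Given the $p$-values, the seed and the original signal set, every hypothesis is null under $Q$ with probability at least $j'/j\ge k_\alpha/k$. Apply Lemma S4 with
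$$\alpha<\alpha'<k_\alpha/k,\qquad K=B^{1-\varepsilon/2},\qquad\mathcal A_b=\{R_b>0,\ dQ/dP_{j-j'}\le K\}.$$
It gives
$$\Big(\frac{k_\alpha}k-\alpha'\Big)\frac1B\sum_bP_j(R_b>0)\le o(1)+\frac1{\delta B}\sum_bP_{j-j'}(R_b>0).$$
The right side tends to zero by the induction hypothesis. Thus $P_k$ is silent and $\Pi\to0$. The label laws agree at every step, so only validity for non-random labels was used. ∎
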